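# Sharp truncation thresholds for one step estimators in the symmetric log-concave location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one step estimators of the center of a symmetric log-concave density with finite Fisher information. They start from a $\sqrt n$-consistent estimator and use the score of a density estimator, truncated by a mass $\eta_n\to0$ in each tail. Laha (2021) proved adaptivity for every symmetric log-concave density estimator with Hellinger error $O_p(n^{-p})$, $p\le 1/2$, if the true score is Lipschitz and $\eta_n$ decays polynomially, no faster than $n^{-2p/5}$. We determine how far a guarantee of this kind can be improved. For each true density and each Hellinger rate no faster than $n^{-1/2}$, we give an explicit $\eta_n^*$ such that all symmetric log-concave estimators with that rate lead to adaptivity if and only if $\eta_n/\eta_n^*\to\infty$. Up to logarithms, the best exponent is $\min(4p,2p+1/2)$ over densities with a Lipschitz score, and $2p$ over the whole model. We also find the exact conditions under sample splitting and for arithmetically symmetrized log-concave estimators. Finally, a level computed from the data gives adaptivity for every Hellinger consistent symmetric log-concave estimator, which no deterministic $\eta_n\to0$ does.

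## 1 Introduction

Let $\mathcal{SLC}_0$ be the class of log-concave densities on $\mathbb R$ that are symmetric about zero. This paper concerns the estimation of $\theta$ in the model
$$\mathcal P_0=\{g(\cdot-\theta):\ \theta\in\mathbb R,\ g\in\mathcal{SLC}_0,\ \mathcal I_g<\infty\},$$
where $\mathcal I_g$ is the Fisher information for location. Not knowing $g$ costs nothing to first order (Stein, 1956; van Eeden, 1970; Stone, 1975). An estimator is called adaptive if it is asymptotically normal with the variance $1/(n\mathcal I_g)$ that is optimal when $g$ is known.

Laha (2021) obtained adaptive estimators in $\mathcal P_0$ by taking one Newton step with the score of a log-concave density estimator. The only tuning parameter is the mass $\eta_n$ removed from each fitted tail. Her main theorem covers any symmetric log-concave estimator with Hellinger error $O_p(n^{-p})$, even one computed from the same sample. It assumes a Lipschitz true score, and the smallest level it allows is of order $n^{-2p/5}$.

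This is a great deal of truncation. For $p=2/5$ and $n=500$, the number $n^{-2p/5}$ is about $0.37$, whereas her simulations use levels of $0.01$ and below. She leaves aside the best rate of $\eta_n$, and asks whether the Lipschitz assumption is needed.

We answer both questions for guarantees based on a Hellinger rate. Theorem 1 gives a necessary and sufficient condition on $\eta_n$ at every density in $\mathcal P_0$, with no smoothness assumption. For Lipschitz scores and $p\le1/4$, the exponent $2p/5$ can be multiplied by ten, up to logarithms, and no further. Below that threshold, the Newton step can destroy $\sqrt n$-consistency.

The thresholds also measure the cost of two choices in the construction. If the score is Lipschitz and $p>1/4$, sample splitting allows levels as small as $\exp(-n^c)$ for some $c>0$, while reusing the sample requires a polynomial level. If a log-concave estimator is symmetrized by averaging it with its reflection, the threshold rises to $n^{-2p}$, however smooth the true density is.

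All our lower bounds concern the worst estimator with a given Hellinger rate. They do not say that any particular estimator, such as the log-concave maximum likelihood estimator (MLE), needs this much truncation.

The closest earlier results are Theorems 1 and 2 of Laha (2021). Saha, Das and Laha (2023) apply the same method to a two-sample problem. Sample splitting in adaptive estimation was developed by Bickel (1982) and Schick (1986), whose conditions concern the $L_2$ error of the estimated score. Describing a nuisance estimator only by its error rate is also the viewpoint of Chernozhukov et al. (2018) and Balakrishnan, Kennedy and Wasserman (2023). Lewis et al. (2025) study minimax estimation of log-concave scores. Compton and Valiant (2025) and Wang and Gao (2026) construct other location estimators, which attain the finite sample oracle rate up to logarithmic and constant factors, respectively.

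Two of our tools have clear precedents. We divide the line at dyadic quantiles, as Wang and Gao do. We also use the oscillation modulus of the empirical process, whose behavior was described by Stute (1982) and Mason, Shorack and Wellner (1983).

### 1.1 Notation and terminology

The Hellinger distance is given by $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. A density and its distribution function are denoted by the same letter in lower and upper case. The score $f'/f$ is the right derivative of $\log f$ in the interior of the support, and zero elsewhere. We write $a_n\gg b_n$, or $b_n\ll a_n$, if $a_n/b_n\to\infty$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity.

### 1.2 Problem set up

The observations $X_1,\dots,X_n$ are i.i.d. with density $f_0=g_0(\cdot-\theta_0)\in\mathcal P_0$ and law $P_0$. Their empirical measure and distribution function are $\mathbb P_n$ and $\mathbb F_n$. Put $\psi_0=\log g_0$ and $\mathcal I=\mathcal I_{g_0}$.

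Let $\bar\theta_n$ be a preliminary estimator, $\tilde g_n$ a density estimator symmetric about zero, and $\eta_n\in[0,1/2)$. With $\xi_n=\tilde G_n^{-1}(1-\eta_n)$, the *truncated score* is
$$h_n=(\tilde g_n'/\tilde g_n)1_{[-\xi_n,\xi_n]}.$$
The one step estimator of Laha (2021) is
$$\tilde\theta_n=\bar\theta_n-\frac{\mathbb P_nh_n(\cdot-\bar\theta_n)}{\widehat{\mathcal I}_n},\qquad \widehat{\mathcal I}_n=\mathbb P_nh_n(\cdot-\bar\theta_n)^2,\tag{1}$$
with $\tilde\theta_n=\bar\theta_n$ if $\widehat{\mathcal I}_n=0$. We call it *adaptive* at $f_0$ if $\sqrt n(\tilde\theta_n-\theta_0)\to_dN(0,\mathcal I^{-1})$.

Section 2 treats deterministic truncation levels, and Section 3 a level chosen from the data. All proofs are in the appendix.

## 2 Deterministic truncation

Throughout this section, $\eta_n\to0$ and $n^{-1/2}\le\varepsilon_n\to0$ are deterministic.

### 2.1 Main result

Our only requirement on the density estimator is the following.

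**Condition L.** $\tilde g_n\in\mathcal{SLC}_0$ and $H(\tilde g_n,g_0)=O_p(\varepsilon_n)$.

Laha also requires uniform consistency of $\tilde g_n$ and local consistency of its logarithm and score. For log-concave estimators, these follow from Condition L by Proposition 2 of Cule and Samworth (2010) and concavity.

The threshold depends on $g_0$ only through its height at the quantile of order $\varepsilon_n^2$. Define
$$J(u)=g_0(G_0^{-1}(u)),\qquad j_n=J(\varepsilon_n^2),\qquad \eta_n^*=\frac{j_n\log(\varepsilon_n/j_n)}{\sqrt n\,\log\big(1+1/(\sqrt n\,j_n)\big)}.\tag{2}$$
Finite Fisher information implies $j_n=o(\varepsilon_n)$. Hence $\eta_n^*$ is eventually positive, and $\eta_n^*=o(\varepsilon_n^2)$; see (6) below.

**Theorem 1.** *Suppose $f_0\in\mathcal P_0$, and let $\bar\theta_n$ be any $\sqrt n$-consistent estimator of $\theta_0$.*

*(A) If $\eta_n\gg\eta_n^*$, then $\tilde\theta_n$ is adaptive and $\widehat{\mathcal I}_n\to_p\mathcal I$ for every $\tilde g_n$ satisfying Condition L.*

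*(B) Otherwise, there is a $\tilde g_n$ satisfying Condition L for which $\tilde\theta_n$ is not adaptive.*

*(C) If $\eta_n=o(\eta_n^*)$ and $\varepsilon_n\ge n^{-1/4}$, there is a $\tilde g_n$ satisfying Condition L for which $\tilde\theta_n$ is not $\sqrt n$-consistent.*

Here is the idea behind (2). Condition L says little about $\tilde g_n$ beyond the quantile of order $\varepsilon_n^2$, where the true density has height $j_n$. Log-concavity still limits the truncated score there to the order $j_n/\eta_n$. It also allows a score of this size only on a window of probability about $\eta_n$. An estimator that has seen the sample can place the window where the observations are least symmetric. The level $\eta_n^*$ is the one at which this affects (1) at the order $n^{-1/2}$.

**Remark 1.** The estimators in (B) and (C) are built around $f_0$. When $\varepsilon_n\ge n^{-2/5}$, they can be modified to have the rate $\varepsilon_n$ at every point of $\mathcal P_0$. Use the counterexample when Laha's geometric mean estimator is within Hellinger distance $n^{-1/3}$ of $g_0$, and use her estimator otherwise. The latter has the rate $n^{-2/5}$ throughout $\mathcal P_0$ by her Proposition 1.

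### 2.2 Sample splitting

If $\bar\theta_n$ and $\tilde g_n$ come from a separate sample, the window cannot be fitted to the observations. The relevant quantity is then
$$\Gamma_n=\sqrt n\,j_n\log\Big(1+\frac{j_n}{\sqrt n\,\eta_n}\Big),$$
with $\Gamma_n=\infty$ when $\eta_n=0$.

**Theorem 2.** *Suppose $f_0\in\mathcal P_0$.*

*(A) Let $(\bar\theta_n,\tilde g_n)$ be independent of $X_1,\dots,X_n$, with $\bar\theta_n$ being $\sqrt n$-consistent and $\tilde g_n$ satisfying Condition L. If $\Gamma_n\to0$, then $\tilde\theta_n$ is adaptive and $\widehat{\mathcal I}_n\to_p\mathcal I$.*

*(B) If $\Gamma_n\not\to0$, there are nonrandom densities $\tilde g_n$ satisfying Condition L with the following property. For every $R>0$, there is a constant $T$ such that the choice $\bar\theta_n=\theta_0+T/\sqrt n$ gives*
$$\limsup_nP\big(\sqrt n(\tilde\theta_n-\theta_0)>R\big)\ge1/32.$$
*In particular, adaptivity fails for some $T$.*

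Thus even the rate $n^{-1/2}$, together with sample splitting, does not by itself justify taking $\eta_n=0$.

### 2.3 Arithmetic symmetrization

The smoothed estimator in Laha's Theorem 2 need not be log-concave. It belongs to the following larger class.

**Condition M.** $\tilde g_n(x)=\{q_n(x)+q_n(-x)\}/2$, where $q_n$ is a log-concave density with $H(q_n,g_0)=O_p(\varepsilon_n)$.

**Theorem 3.** *Suppose $f_0\in\mathcal P_0$, and let $\bar\theta_n$ be any $\sqrt n$-consistent estimator of $\theta_0$. Then $\tilde\theta_n$ is adaptive for every $\tilde g_n$ satisfying Condition M if and only if $\eta_n\gg\varepsilon_n^2$.*

The threshold is higher because one component can fall steeply while the other keeps the tail mass above $\eta_n$. The truncation then fails to remove the steep part.

### 2.4 Examples

Table 1 evaluates the conditions of Theorems 1 and 2 for polynomial rates. The normal density has $J(u)\asymp u\sqrt{\log(1/u)}$ as $u\to0$. The last two rows cover $J(u)\asymp u^\beta$ with $1/2<\beta\le1$. This includes the logistic and Laplace densities, with $\beta=1$. It also includes the densities proportional to $(1-x^2/r)_+^{r/2}$, $r>2$, with $\beta=r/(r+2)$.

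**Table 1.** Necessary and sufficient conditions under Condition L when $\varepsilon_n=n^{-p}$, $0<p\le1/2$.

| Density and rate | Same sample | Separate sample |
|---|---|---|
| Normal, $p\le1/4$ | $\eta_n\gg n^{-4p}(\log n)^2$ | $\eta_n\gg n^{-4p}\log n$ |
| Normal, $p>1/4$ | $\eta_n\gg n^{-2p-1/2}\sqrt{\log n}$ | $\log(1/\eta_n)\ll n^{2p-1/2}/\sqrt{\log n}$ |
| $J(u)\asymp u^\beta$, $p\beta\le1/4$ | $\eta_n\gg n^{-4p\beta}\log n$ | $\eta_n\gg n^{-4p\beta}$ |
| $J(u)\asymp u^\beta$, $p\beta>1/4$ | $\eta_n\gg n^{-2p\beta-1/2}$ | $\log(1/\eta_n)\ll n^{2p\beta-1/2}$ |

Laha's smoothness assumption is the following.

**Assumption A.** $\psi_0'$ is Lipschitz on the interior of the support of $g_0$.

Call $(\eta_n)$ *valid* at $f_0$ if $\tilde\theta_n$ is adaptive for every $\sqrt n$-consistent $\bar\theta_n$ and every $\tilde g_n$ satisfying Condition L.

**Corollary 1.**

*(A) The sequence $(\eta_n)$ is valid at every $f_0\in\mathcal P_0$ if and only if $\liminf_n\eta_n/\varepsilon_n^2>0$.*

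*(B) Let $\varepsilon_n=n^{-p}$. Then $(\eta_n)$ is valid at every $f_0\in\mathcal P_0$ satisfying Assumption A if and only if it is valid at the standard normal density. The same holds in the setting of Theorem 2.*

*(C) For every $f_0\in\mathcal P_0$, every $\sqrt n$-consistent $\bar\theta_n$ and every deterministic $\eta_n\to0$, adaptivity fails for some Hellinger consistent $\tilde g_n\in\mathcal{SLC}_0$.*

Laha established the rates $p=1/4$, $2/5$ and $1/5$ for her partial MLE, geometric mean and smoothed estimators. Under Assumption A, her smallest levels are of orders $n^{-1/10}$, $n^{-4/25}$ and $n^{-2/25}$. With the same rates, Theorems 1 and 3 require only
$$\eta_n\gg n^{-1}(\log n)^2,\qquad \eta_n\gg n^{-13/10}\sqrt{\log n},\qquad \eta_n\gg n^{-2/5},$$
respectively. In particular, $\eta_n=1/n$ suffices for the geometric mean estimator under Assumption A.

## 3 Data-dependent truncation

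By Corollary 1(C), choosing a deterministic level requires some knowledge of the accuracy of $\tilde g_n$. The relevant accuracy can instead be measured from the sample. Define
$$\widehat d_n=\sup_x\Big|\tilde G_n(x)^{1/2}-\mathbb F_n(\bar\theta_n+x)^{1/2}\Big|,\qquad \widehat\eta_n=\min\Big\{\widehat d_n^{\,2}+\frac{\log n}n,\ \frac14\Big\}.$$

**Theorem 4.** *Suppose $f_0\in\mathcal P_0$, $\bar\theta_n$ is $\sqrt n$-consistent, and $\tilde g_n\in\mathcal{SLC}_0$ satisfies $H(\tilde g_n,g_0)\to_p0$. Then the estimator (1) with level $\widehat\eta_n$ is adaptive, and $\widehat{\mathcal I}_n\to_p\mathcal I$. Under Condition L, moreover, $\widehat\eta_n=O_p(\varepsilon_n^2+n^{-1}\log n)$.*

Adaptivity here needs no rate of convergence, smoothness assumption or sample splitting. When $\varepsilon_n^2\ge n^{-1}\log n$, the order of $\widehat\eta_n$ is at most that of the smallest deterministic level valid throughout $\mathcal P_0$.

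## 4 Discussion

For log-concave estimators, the usefulness of a Hellinger bound is decided by the height $j_n$ of the true density at one quantile. Assumption A matters only because it limits this height.

Laha conjectured that her estimators remain adaptive with no truncation. Our examples do not contradict this. They show that a proof must use more about those estimators than their shape and Hellinger rate. Our results are pointwise in $f_0$ and asymptotic, and we have not studied the small sample performance of $\widehat\eta_n$.

# Appendix

Appendix A proves Theorem 1 and then the lemmas used in its proof. Appendices B–E prove the other results, and Appendix F collects four technical facts.

We take $\theta_0=0$. The letters $c,C$ denote positive absolute constants unless stated otherwise. Bounds on a score hold for both one-sided derivatives, so every statement about the left tail has a mirror image for the right tail.

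Write $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$, $T_n=\sqrt n\,\bar\theta_n$ and $Z_n=\mathbb G_n\psi_0'$, so that $Z_n\to_dN(0,\mathcal I)$. We use the random seminorm
$$\|k\|_n=|\mathbb G_nk|+(\mathbb P_nk^2)^{1/2}+(P_0k^2)^{1/2}.$$

Let $x_u=G_0^{-1}(u)$ and $\mathcal C_u=[x_u,x_{1-u}]$. For distribution functions, put
$$d(F,G)=\max\big\{\|\sqrt F-\sqrt G\|_\infty,\ \|\sqrt{1-F}-\sqrt{1-G}\|_\infty\big\}.$$
The function $\sqrt{g_0}$ has the $L_2$ derivative $\psi_0'\sqrt{g_0}/2$. The triangle inequality in $L_2$ of a half-line therefore gives
$$d(F,G)\le\sqrt2H(f,g),\qquad d(G_0(\cdot-t),G_0)\le|t|\sqrt{\mathcal I}/2.\tag{3}$$
Let $\mathcal L(s)$ be the class of log-concave densities $f$ with $d(F,G_0)\le\sqrt s/4$.

Since $J'(u)=\psi_0'(x_u)$, the function $J$ is concave and $\int_0^1J'^2=\mathcal I$. It is symmetric about $1/2$, and $J(0+)=0$ because $g_0$ is continuous. Thus $J$ is nondecreasing on $(0,1/2]$ and $J(u)/u$ is nonincreasing. Concavity and the Cauchy–Schwarz inequality give
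$$J(u)\ge2g_0(0)u\quad(u\le1/2),\qquad J(u)=o(\sqrt u)\quad(u\to0).\tag{4}$$
Let $\mathcal D=\{2^{-k}:k\ge2\}$. By Hardy's inequality,
$$\sum_{u\in\mathcal D}J(u)^2/u\le2\int_0^1(J(u)/u)^2du\le8\mathcal I.$$
Convolution with a summable sequence preserves square summability. Hence
$$r(s):=\sum_{u\in\mathcal D,\,u\ge s}\frac{J(u)}{\sqrt u}\Big(\frac su\Big)^{1/32}\quad\text{satisfies}\quad\sum_{s\in\mathcal D}r(s)^2<\infty.\tag{5}$$

To work with the threshold, put
$$A_n=\sqrt n\,j_n,\qquad\ell_n=\log(\varepsilon_n/j_n),\qquad D_n=\frac{\ell_n}{\log(1+1/A_n)}.$$
Then $\ell_n\to\infty$ and $\eta_n^*=j_nD_n/\sqrt n$. We have $1/A_n\le e^{\ell_n}$, and $z/(1+z)\le\log(1+z)\le z$ for $z>0$. For large $n$, it follows that
$$D_n\ge\max(1/2,A_n\ell_n),\qquad j_n^2\le\eta_n^*\le2\ell_ne^{-\ell_n}\varepsilon_n^2.\tag{6}$$

Finally, for $0<a\le v\le1$, let $\Omega_n(a,v)$ be the supremum of $|\mathbb G_n1_V|$ over intervals $V\subset(-\infty,x_v]$ with $P_0(V)\le a$. Fact 2 bounds it in terms of
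$$\omega_n(a,v)=\frac{L}{\sqrt n\log\big(1+\sqrt{L/(na)}\big)},\qquad L=\log(ev/a).\tag{7}$$

## A Proof of Theorem 1

**First step: sufficiency.** We prove a little more than (A). Let $\eta_n\gg\eta_n^*$ and let $v_n\to0$ be deterministic. Let $h_n$ be the truncated score of $\tilde g_n$ at a possibly random level in $[\eta_n,v_n]$, with or without the endpoints $\pm\xi_n$. We claim that
$$\sqrt n\,\mathbb P_nh_n(\cdot-\bar\theta_n)=Z_n+\mathcal IT_n+o_p(1),\qquad\mathbb P_nh_n(\cdot-\bar\theta_n)^2=\mathcal I+o_p(1).\tag{8}$$
Substitution in (1) then gives $\sqrt n\,\tilde\theta_n=-Z_n/\mathcal I+o_p(1)$, which proves (A).

Put $f=\tilde g_n(\cdot-t)$, and let $\mathcal T$ be the truncation interval shifted by $t$. For $s\in\mathcal D$,
$$h_n(\cdot-t)-\psi_0'=(f'/f-\psi_0')1_{\mathcal T\cap\mathcal C_s}+(f'/f)1_{\mathcal T\setminus\mathcal C_s}-\psi_0'1_{(\mathcal T\cap\mathcal C_s)^c}.\tag{9}$$
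Lemmas 1–3 bound the three terms, and Lemma 4 turns these bounds into (8).

**Lemma 1.** *Let $s\in\mathcal D$ and $s\ge1/n$. There is a random variable $W_{n,s}$ with $EW_{n,s}^2\le Cr(s)^2$ such that*
$$\|(f'/f-\psi_0')1_V\|_n\le W_{n,s}$$
*whenever $f$ is the average of two members of $\mathcal L(s)$ and $V\subset\mathcal C_s$ is an interval. Also, for an absolute constant $C_0\ge1$, each $f\in\mathcal L(s)$ satisfies $f(x_s)\le C_0J(s)$, and $|f'/f|\le C_0J(s)/s$ on $\mathcal C_s$.*

**Lemma 2.** *Let $s\in\mathcal D$, $s\ge1/n$, $\eta>0$ and $S=C_0J(s)/\eta$. Let $\mathcal K(s,\eta)$ consist of the functions $k=(f'/f)1_V$, where $f\in\mathcal L(s)$ is nondecreasing on $(-\infty,x_s]$ and $V\subset\{x<x_s:F(x)\ge\eta\}$ is an interval.*

*(A) Each such $k$ satisfies $0\le k\le S$. For $0<y<S$, the set $\{k>y\}$ is an interval, and $P_0(k>y)\le J(s)y^{-1}\log(S/y)$.*

*(B) If $\eta\le s$, then $\sup_{k\in\mathcal K(s,\eta)}\|k\|_n$ is bounded by a random variable with second moment at most $C\Delta_n(s,\eta)^2$, where $\Delta_n(s,\eta)=J(s)\omega_n(\eta,s)/\eta$.*

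**Lemma 3.** *If $v_n\to0$, the supremum of $\|\psi_0'1_{V^c}\|_n$ over intervals $V\supset\mathcal C_{v_n}$ is $o_p(1)$.*

**Lemma 4.** *Let $T_n=O_p(1)$, and let each $h_n$ be a bounded random function that is odd almost everywhere. If $\|h_n(\cdot-t)-\psi_0'\|_n=o_p(1)$ both for $t=0$ and for $t=\bar\theta_n$, then (8) holds.*

Fix $\delta>0$, and take $s\in\mathcal D\cap[M\varepsilon_n^2,2M\varepsilon_n^2]$ for a constant $M\ge1$. By (3), we can choose $M$ so that, for large $n$, the following holds with probability at least $1-\delta$: for both $t=0$ and $t=\bar\theta_n$, we have $f\in\mathcal L(s)$ and $t\in\mathcal C_s$.

On this event, $f$ is monotone on each side of $\mathcal C_s$. Also $\mathcal T\cap\mathcal C_s\supset\mathcal C_v$ with $v=(\sqrt{v_n}+\sqrt s)^2\to0$. The first and third terms of (9) are therefore negligible by Lemma 1, (5) and Lemma 3.

The left part of the second term belongs to $\mathcal K(s,\eta_n')$, where $\eta_n'=\min(\eta_n,s)\gg\eta_n^*$. It remains to show that $\Delta_n(s,\eta_n')\to0$.

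By (6), $\log(es/\eta_n^*)\le3\ell_n$ for large $n$. With $z=1/A_n$,
$$\sqrt{\ell_n/(n\eta_n^*)}=\sqrt{z\log(1+z)}\ge\frac z{\sqrt{1+z}}\ge\sqrt{1+z}-1.$$
The expression (7) increases in $L$, so
$$\omega_n(\eta_n^*,s)\le6D_n/\sqrt n=6\eta_n^*/j_n.$$
Since $J(s)\le2Mj_n$, Fact 2(C) gives $\Delta_n(s,\eta_n')\le12M(\eta_n^*/\eta_n')^{1/2}\to0$. As $\delta$ is arbitrary, Lemma 4 proves (8).

**Second step: finding an unbalanced window.** For (B), pass to a subsequence along which $\eta_n/\eta_n^*$ is bounded, and along which $D_n$ either tends to infinity or is bounded. Off this subsequence we may take $\tilde g_n=g_0$. Choose $K\ge1$ such that
$$\limsup_nP(|T_n|+|Z_n|/\mathcal I\ge K)\le0.01.\tag{10}$$
Now put $s=\varepsilon_n^2$, $\tau=K/\sqrt n$, $M=16K$ and
$$w=MD_n/\sqrt n=M\eta_n^*/j_n.$$
By (6), $w\ge8\tau$.

On $[x_{s/2},x_s]$ we have $j_n/2\le g_0\le j_n$. This interval thus contains $m=\lfloor s/(2M\eta_n^*)\rfloor$ disjoint open intervals $V_1,\dots,V_m$ of length $w$. By (6), $m\ge e^{\ell_n/2}$ for large $n$.

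Let $V_i'$ and $V_i''$ be the closed intervals obtained by removing lengths $\tau$ and $2\tau$, respectively, from each end of $V_i$. Let $N_i^-$ count the observations in $V_i''$, and $N_i^+$ those in $-V_i$. Their means satisfy
$$MA_nD_n/4\le\mu_i^-\le\mu_i^+\le MA_nD_n,\qquad\mu_i^+-\mu_i^-\le4KA_n.$$

We claim that there are $\gamma>0$ and $\delta_n\to0$ such that, with probability at least $0.03$ for large $n$, some $i$ satisfies
$$N_i^--N_i^+\ge\gamma D_n,\qquad N_i^+\le\delta_nD_n^2.\tag{11}$$
By Fact 4(A), we may treat all the counts as independent Poisson variables, with an error of at most $s\to0$.

*Case $D_n\to\infty$.* Let $y_i=\lceil\mu_i^+\rceil+\lceil D_n/16\rceil$. Since $A_n\le D_n/\ell_n$, for large $n$ we have $y_i-\mu_i^-\le D_n/8$ and $y_i/\mu_i^-\le1+1/A_n$. Fact 4(B) gives
$$P(N_i^-\ge y_i,\ N_i^+\le\lceil\mu_i^+\rceil)\ge\tfrac18\exp\{-\tfrac14D_n\log(1+1/A_n)\}=\tfrac18e^{-\ell_n/4}.$$
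As $m\ge e^{\ell_n/2}$, one of these events occurs with probability tending to one. It implies (11) with $\gamma=1/16$ and $\delta_n=M/\ell_n+D_n^{-2}$.

*Case $D_n$ bounded.* Then $A_n\to0$, so all the means tend to zero uniformly. For large $n$,
$$P(N_i^-\ge1,\ N_i^+=0)\ge\mu_i^-/2\ge Mn\eta_n^*/8.$$
Since $m\ge s/(4M\eta_n^*)$, these probabilities sum to at least $ns/32\ge1/32$. One of the events therefore occurs with probability at least $1-e^{-1/32}>0.03$. It implies (11) with $\gamma=1/\sup_nD_n$ and $\delta_n=0$.

**Third step: the counterexample.** The next lemma puts a large score on a chosen window. The one after it computes the effect on $\tilde\theta_n$.

**Lemma 5.** *Let $0<u<1/4$, $b=-x_u$, $w'>0$ and $\eta\ge0$. Suppose*
$$S\ge J(u)/u,\qquad J(u)e^{-Sw'}/S\ge\eta.$$
*Then there is a $g\in\mathcal{SLC}_0$ with $H^2(g,g_0)\le2u$ whose truncated score at level $\eta$ is $\psi_0'1_{(-b,b)}+k$. Here $k(x)=-S\,\mathrm{sign}(x)$ for $b<|x|<b+w'$. At the four endpoints, $k(x)$ lies between $0$ and $-S\,\mathrm{sign}(x)$, and elsewhere it vanishes.*

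**Lemma 6.** *Suppose $T_n=O_p(1)$ and the truncated score is $h_n^0+k_n$, where $h_n^0$ satisfies (8) and $\mathbb P_n(h_n^0k_n)(\cdot-\bar\theta_n)=o_p(1)$. Put $B_n=\sqrt n\,\mathbb P_nk_n(\cdot-\bar\theta_n)$ and $Q_n=\mathbb P_nk_n(\cdot-\bar\theta_n)^2$. Then*
$$\sqrt n\,\tilde\theta_n+\frac{Z_n}{\mathcal I}=\frac{Q_n(T_n+Z_n/\mathcal I)-B_n+o_p(1)}{\mathcal I+Q_n+o_p(1)}.\tag{12}$$
*Suppose further that $k_n=0$ outside events $E_n$ with $\liminf_nP(E_n)>0$, and that on $E_n$,*
$$|T_n|+|Z_n|/\mathcal I<K,\qquad B_n\ge b_0,\qquad KQ_n\le B_n/2,$$
*for constants $K,b_0>0$. Then $\tilde\theta_n$ is not adaptive.*

Let $E_n$ be the event that $|T_n|+|Z_n|/\mathcal I<K$ and some $i$ satisfies (11). Then $\liminf_nP(E_n)\ge0.02$. On $E_n$, take the first such $i$ and write $V_i'=[-b-w',-b]$. Let $\tilde g_n$ be the density of Lemma 5 with $\eta=\eta_n$ and
$$S=\kappa\sqrt n/D_n=\kappa j_n/\eta_n^*,$$
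where $\kappa>0$ will be chosen shortly.

Here $u=G_0(-b)\in[s/2,s]$. The first requirement of Lemma 5 holds for large $n$, because $J(u)/u\le2j_n/s$ and $s\gg\eta_n^*$. Since $Sw'\le\kappa M$, the second holds provided
$$2\kappa e^{\kappa M}\eta_n\le\eta_n^*.\tag{13}$$
Outside $E_n$, let $\tilde g_n$ be proportional to $g_01_{\mathcal C_s}$. In both cases $H^2(\tilde g_n,g_0)\le2\varepsilon_n^2$, so Condition L holds.

The truncated score has the form $h_n^0+k_n$, with $h_n^0k_n=0$ and with $k_n=0$ outside $E_n$. The function $h_n^0$ is a truncated score of $g_0$ itself, at a level in $[s/2,s+\eta_n]$. It satisfies (8) by the first step.

On $E_n$, let $SU^-$ be the sum of the positive values among the $k_n(X_l-\bar\theta_n)$, and let $-SU^+$ be the sum of the negative ones. Since $|\bar\theta_n|<\tau$, we have $U^-\ge N_i^-$ and $U^+\le N_i^+$. By (11),
$$B_n=\frac\kappa{D_n}(U^--U^+)\ge\gamma\kappa,\qquad Q_n\le\frac{\kappa^2}{D_n^2}(U^-+U^+)\le\frac\kappa{D_n}B_n+2\kappa^2\delta_n.\tag{14}$$
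Choose a constant $\kappa\le1/(6K)$ small enough for (13). As $D_n\ge1/2$, (14) gives $Q_n\le3\kappa B_n\le B_n/(2K)$ for large $n$. Lemma 6 proves (B).

**Fourth step: loss of $\sqrt n$-consistency.** Under the hypotheses of (C), (4) gives $A_n\ge2g_0(0)$, so $D_n\to\infty$. Use the same construction with $\kappa=\kappa_n\to\infty$ so slowly that (13) holds, $\kappa_n/D_n\to0$ and $\kappa_n^2\delta_n\to0$.

By (14), on $E_n$ we have $B_n\ge\gamma\kappa_n\to\infty$ and $Q_n/B_n\to0$ uniformly. The right side of (12) thus tends to $-\infty$ in probability on $E_n$. Since $P(E_n)$ stays away from zero, $\sqrt n\,\tilde\theta_n$ is not tight. $\square$

### A.1 Proofs of the lemmas for Theorem 1

*Proof of Lemma 1.* Fix $u\in\mathcal D$ with $u\ge s$, and put
$$\sigma=u/J(u),\qquad\rho=(s/u)^{1/8},\qquad\mathcal B=[x_u,x_{2u}],\qquad\mathcal B'=[x_{u/2},x_{3u}].$$
On $[x_{u/4},x_{3u}]$ we have $J(u)/4\le g_0\le3J(u)$. The gaps between $x_{u/4},x_{u/2},x_u,x_{2u},x_{3u}$ therefore lie between $c\sigma$ and $C\sigma$.

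Let $f=e^\phi\in\mathcal L(s)$. As $d(F,G_0)\le\sqrt u/4$,
$$F(x_{u/4})\ge u/16,\qquad F(x_{3u})\le4u,\qquad F(x_{3u})-F(x_{u/2})\ge u.$$
By Fact 1, to the right of $x_{u/2}$ within the support,
$$\phi'\le f/F\le\frac{\log64}{x_{u/2}-x_{u/4}}\le C/\sigma.$$
Together with its mirror image, this gives $|\phi'|\le C/\sigma$ on $\mathcal C_{u/2}\supset\mathcal B'$. The mass of $\mathcal B'$ under $f$ lies in $[u,4u]$, so $cJ(u)\le f\le CJ(u)$ on $\mathcal B'$. Taking $u=s$ proves the last assertion of the lemma.

The same bounds hold for $g_0$. Thus $f-g_0$ is Lipschitz on $\mathcal B'$ with constant $CJ(u)/\sigma$. Also $|F-G_0|\le\sqrt{su}=u\rho^4$ there. Averaging $f-g_0$ over subintervals of length $c\sigma\rho^2$ yields
$$|f-g_0|\le CJ(u)\rho^2,\quad\text{and hence}\quad|\phi-\psi_0|\le C\rho^2\quad\text{on }\mathcal B'.$$

Let $z=c\sigma\rho$, with $c$ so small that $x\pm z\in\mathcal B'$ for $x\in\mathcal B$. By concavity, $\phi'(x)$ lies between the slopes of $\phi$ over $[x,x+z]$ and $[x-z,x]$. Consequently, for $x\in\mathcal B$,
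$$|\phi'(x)-\psi_0'(x)|\le e_u(x):=\psi_0'(x-z)-\psi_0'(x+z)+C\rho/\sigma.$$
The function $e_u$ does not depend on $f$. Since $\psi_0'$ is monotone and bounded by $C/\sigma$ on $\mathcal B'$, we have $e_u\le C/\sigma$ and $\int_{\mathcal B}e_u\le C\rho$. It follows that
$$P_0(e_u1_{\mathcal B})\le CJ(u)\rho,\qquad P_0(e_u^21_{\mathcal B})\le C\rho J(u)^2/u.\tag{15}$$

Now let $f=(f_1+f_2)/2$ with $f_i=e^{\phi_i}\in\mathcal L(s)$, and let $k=(f'/f-\psi_0')1_V$. We have
$$f'/f=\varrho\phi_1'+(1-\varrho)\phi_2',\qquad\varrho=\frac{f_1}{f_1+f_2},\qquad|\varrho'|\le|\phi_1'-\phi_2'|.$$
So $|k|\le e_u$ on $\mathcal B$, and $k1_{\mathcal B}$ has total variation at most $C/\sigma$. Fact 3 and (15) give
$$|\mathbb G_n(k1_{\mathcal B})|\le C\sigma^{-1}\Omega_n(u\rho,2u).$$
Since $u\rho\ge s\ge1/n$, Fact 2 bounds the root mean square of the right side by
$$C\sigma^{-1}\sqrt{u\rho}\log(2e/\rho)\le C\rho^{1/4}J(u)/\sqrt u.$$
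By (15), the other two terms of $\|k1_{\mathcal B}\|_n$ have envelopes that obey the same bound. The blocks $\mathcal B$ and their reflections cover $\mathcal C_s$, and we assign each shared endpoint to one block. Summing over the blocks completes the proof. $\square$

*Proof of Lemma 2.* The set $\{k>y\}$ is an interval because $f'/f$ is monotone. On this set, Fact 1 and Lemma 1 give
$$y<f/F=(\log F)',\qquad\eta\le F<f/y\le S\eta/y.$$
So the set is empty if $y\ge S$, and otherwise has length at most $y^{-1}\log(S/y)$. As $g_0\le J(s)$ on it, (A) follows.

For (B), write $\Delta=\Delta_n(s,\eta)$ and define
$$a(y)=\min\Big\{s,\ \eta\Big(1+\frac Sy\log\frac Sy\Big)\Big\},\qquad Y=\int_0^S\Omega_n(a(y),s)\,dy.$$
By (A), $P_0(k>y)\le a(y)$. Writing $k=\int_0^S1_{\{k>y\}}dy$, we get $|\mathbb G_nk|\le Y$. Minkowski's inequality and Fact 2 yield
$$(EY^2)^{1/2}\le C\omega_n(\eta,s)\int_0^S\Big(1+\frac Sy\log\frac Sy\Big)^{1/2}dy\le C\Delta.$$
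Next, using $\omega_n(\eta,s)\ge\sqrt\eta$,
$$P_0k^2=\int_0^S2yP_0(k>y)\,dy\le2J(s)S\le C\Delta^2.$$
Finally, $\omega_n(\eta,s)\ge1/(2\sqrt n)$ gives
$$\mathbb P_nk^2\le P_0k^2+2SY/\sqrt n\le C\Delta^2+C\Delta Y.\qquad\square$$

*Proof of Lemma 3.* The set $V^c$ is a union of at most two half-lines. Symmetrize (van der Vaart and Wellner, 1996, Lemma 2.3.1), order the observations, and apply Doob's maximal inequality to the resulting partial sums. This gives
$$E\sup_V|\mathbb G_n(\psi_0'1_{V^c})|^2\le CP_0(\psi_0'^21_{\mathcal C_{v_n}^c})\to0.$$
The other two terms of the seminorm are controlled by the envelope $|\psi_0'|1_{\mathcal C_{v_n}^c}$. $\square$

*Proof of Lemma 4.* The second part of (8) follows from $\mathbb P_n\psi_0'^2\to_p\mathcal I$. Put $t=\bar\theta_n$. We have $\mathbb G_nh_n(\cdot-t)=Z_n+o_p(1)$, so it remains to evaluate $P_0h_n(\cdot-t)$.

Let $a=\sqrt{g_0}$ and $a_t=a(\cdot+t)$. Since $h_n$ is odd,
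$$P_0h_n(\cdot-t)=\int h_n(a_t^2-a^2)=\int(h_na_t+h_na)(a_t-a).$$
By the hypotheses and the continuity of translation in $L_2$, both $h_na$ and $h_na_t$ converge in $L_2$ to $2a'$, in probability. Also $\|a_t-a-ta'\|_2=o(|t|)$. The integral therefore equals $4t\|a'\|_2^2+o_p(n^{-1/2})=t\mathcal I+o_p(n^{-1/2})$. $\square$

*Proof of Lemma 5.* For $b'\in[b+w',\infty]$, let $g$ be proportional to
$$g_0(x)1_{\{|x|\le b\}}+J(u)e^{-S(|x|-b)}1_{\{b<|x|\le b'\}}.$$
This function is log-concave, since $|\psi_0'(b-)|\le J(u)/u\le S$ by Fact 1. Its integral lies in $[1-2u,1]$ because $J(u)/S\le u$. Hence $\int\sqrt{gg_0}\ge1-2u$, which is the Hellinger bound.

The mass of $g$ to the right of $b+w'$ is continuous in $b'$. It is zero at $b'=b+w'$, and at least $J(u)e^{-Sw'}/S\ge\eta$ at $b'=\infty$. Choose $b'$ so that this mass is $\eta$. The truncation point is then $b+w'$. $\square$

*Proof of Lemma 6.* By (1) and (8),
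$$\sqrt n\,\tilde\theta_n=T_n-\frac{Z_n+\mathcal IT_n+B_n+o_p(1)}{\mathcal I+Q_n+o_p(1)},$$
which rearranges to (12).

Outside $E_n$, the right side of (12) is $o_p(1)$. On $E_n$, apart from an event of vanishing probability, it is at most
$$-\frac{B_n/4}{2\mathcal I+B_n/(2K)}\le-\frac{b_0/4}{2\mathcal I+b_0/(2K)}.$$
Since $|Z_n|/\mathcal I<K$ on $E_n$, there is a constant $b_1>0$ such that
$$E\arctan(\sqrt n\,\tilde\theta_n)\le E\arctan(-Z_n/\mathcal I)-b_1P(E_n)+o(1).$$
The upper limit of the right side is negative. Adaptivity would make the left side tend to zero. $\square$

## B Proof of Theorem 2

**Part (A).** Choose $M$, $s$ and the event of probability at least $1-\delta$ as in the first step of Appendix A. This event depends only on $(\bar\theta_n,\tilde g_n)$, on which we condition.

Let $\bar h_n$ be $h_n$ clipped to $[-\sqrt n,\sqrt n]$. By Lemma 1 and (4), $|f'/f|=o(\sqrt n)$ on $\mathcal C_s$. For large $n$, clipping therefore changes only the second term in (9). The other two terms are negligible as before.

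The left part $k$ of the second term lies in $\mathcal K(s,\eta_n)$. By Lemma 2(A),
$$P_0\min(k^2,n)\le2J(s)\int_0^{\min(S,\sqrt n)}\log(S/y)\,dy\le CJ(s)\sqrt n\log(1+S/\sqrt n).$$
This is at most a constant, depending on $M$, times $\Gamma_n$. Since $k$ is now nonrandom, Markov's inequality gives $\|\min(k,\sqrt n)\|_n=o_p(1)$. Lemma 4 proves (8) for $\bar h_n$.

Moreover, $nP_0(k>\sqrt n)\le P_0\min(k^2,n)\to0$. Thus, with probability tending to one, $h_n$ and $\bar h_n$ agree at all the residuals $X_i-\bar\theta_n$. So (8) holds for $h_n$.

**Part (B).** Pass to a subsequence along which $\Gamma_n\ge\gamma$, where $0<\gamma\le1$. Put $s=\varepsilon_n^2$, $\kappa=\gamma/2$, and
$$S=\kappa\min(\sqrt n,1/j_n),\qquad w'=\frac{\max(1/n,j_n^2)}{2j_n}.$$
We check the requirements of Lemma 5 with $u=s$ and $\eta=\eta_n$. The first holds for large $n$, since $j_n/s=o(1/\varepsilon_n)=o(S)$. For the second, there are two cases.

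- If $A_n\ge1$, then $\Gamma_n\ge\gamma$ implies $j_n^2\ge\gamma\eta_n$. Hence $j_ne^{-Sw'}/S=j_n^2e^{-\kappa/2}/\kappa\ge\eta_n$.
- If $A_n<1$, then $j_n/\sqrt n\ge(e^{\gamma/A_n}-1)\eta_n\ge\kappa e^{\gamma/A_n}\eta_n$. Since $Sw'=\kappa/(2A_n)$, again $j_ne^{-Sw'}/S\ge\eta_n$.

Let $\tilde g_n$ be the resulting nonrandom density. As $j_nw'\le s/2$, the window $V=[x_s-w',x_s]$ lies in $[x_{s/2},x_s]$. Its probability $\pi_n$ therefore satisfies
$$n\pi_n\ge1/4,\qquad\kappa^2/4\le S^2\pi_n\le\kappa^2/2.$$

Take $\bar\theta_n=T/\sqrt n$ with $T>0$. Let $\pi_n^-$ and $\pi_n^+$ be the probabilities that $X_1-\bar\theta_n$ lies in $V$ and in $-V$. Since $P_0(\psi_0'^21_V)\to0$, the $L_2$ differentiability of $\sqrt{g_0}$ gives $\sqrt{\pi_n^\pm}-\sqrt{\pi_n}=o(n^{-1/2})$. Hence $\pi_n^\pm/\pi_n\to1$ and, in the notation of Lemma 6,
$$EB_n=\sqrt nS(\pi_n^--\pi_n^+)\to0,\qquad\operatorname{Var}B_n\le EQ_n\le\kappa^2+o(1).$$

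The number $N$ of residuals in $V\cup(-V)$ is binomial, with mean at least $1/3$ for large $n$. The Paley–Zygmund inequality gives $P(N\ge EN/2)\ge1/16$. On this event, $Q_n=S^2N/n\ge q:=\kappa^2/5$.

The function $\psi_0'1_{(x_s,-x_s)}$ satisfies (8), because $s\gg\eta_n^*$. So (12) applies, and becomes
$$\sqrt n\,\tilde\theta_n=\frac{TQ_n-Z_n-B_n}{\mathcal I+Q_n}+o_p(1).$$
By Chebyshev's inequality, there is an $R_0$ not depending on $T$ such that $\limsup_nP(|Z_n+B_n|>\mathcal IR_0)\le1/32$. Any $T$ with $Tq/(\mathcal I+q)>R+R_0$ has the required property. $\square$

## C Proof of Theorem 3

**Sufficiency.** Follow the first step of Appendix A. With high probability, $f=\tilde g_n(\cdot-t)$ is the average of two members of $\mathcal L(s)$. Its mass on either side of $\mathcal C_s$ is then at most $(5/4)^2s$, which is eventually smaller than $\eta_n$. Thus $\mathcal T\subset\mathcal C_s$, and the second term in (9) vanishes. Lemmas 1, 3 and 4 give (8).

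**Necessity.** Condition L implies Condition M, so by Theorem 1(B) we may assume $\eta_n\gg\eta_n^*$. Pass to a subsequence along which $\eta_n/\varepsilon_n^2$ is bounded.

Take $K$ as in (10), and put $s=M\varepsilon_n^2$. Let $E_n$ be the event that $|T_n|+|Z_n|/\mathcal I<K$ and at least two observations lie in $[x_{s/3},x_{s/2}]$. For a sufficiently large constant $M$, we have $\liminf_nP(E_n)>0$ and $2\eta_n<s/4$. By (3), we can also arrange that on $E_n$ the residuals of these two observations lie in $[x_{s/4},x_{2s/3}]$.

Almost surely, the observations are distinct, and so are their pairwise sums. At most one pair of residuals can then have equal absolute values. Hence, on $E_n$, some residual $R\in[x_{s/4},x_{2s/3}]$ has an absolute value shared by no other residual.

Put $\kappa=1/(8K)$. For a large integer $S$, define
$$b=|R|-S^{-1}\log\Big(\frac S{\kappa\sqrt n}-1\Big),\qquad q_n(x)\propto g_0(x)e^{-S(-x-b)_+}.$$
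The density $q_n$ is log-concave. Its symmetrization is proportional to $g_0(x)\{1+e^{-S(|x|-b)_+}\}$. Away from $\pm b$, its score is $\psi_0'+k$, where
$$k(x)=-\frac{S\,\mathrm{sign}(x)}{1+e^{S(|x|-b)}}1_{\{|x|>b\}}.$$
We have $k(R)=\kappa\sqrt n$. For a fixed sample, as $S\to\infty$, $b$ tends to $|R|$ and $k$ tends to zero at every other residual.

For large $S$ we have $G_0(-b)\le s$. Then $H^2(q_n,g_0)\le s$ and $g_0/2\le\tilde g_n\le2g_0$. It follows that $G_0(-\xi_n)\in[\eta_n/2,2\eta_n]$, and in particular $|R|<\xi_n$.

Let $h_n^0$ and $k_n$ be the restrictions of $\psi_0'$ and $k$ to $[-\xi_n,\xi_n]$. As $S\to\infty$,
$$B_n\to\kappa,\qquad Q_n\to\kappa^2,\qquad\mathbb P_n(h_n^0k_n)(\cdot-\bar\theta_n)\to\kappa\psi_0'(R)/\sqrt n.$$
The last limit tends to zero with $n$, because $0\le\psi_0'(R)\le4J(s/4)/s=o(\sqrt n)$. On $E_n$, choose the least integer $S>2\kappa\sqrt n$ for which $G_0(-b)\le s$ and the three quantities are within $1/n$ of their limits. Outside $E_n$, take $q_n=g_0$.

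Condition M holds, and $h_n^0$ satisfies (8) because its level lies in $[\eta_n/2,2\eta_n]$. For large $n$, on $E_n$ we have $B_n\ge\kappa/2$ and $KQ_n\le2K\kappa^2\le B_n/2$. Lemma 6 completes the proof. $\square$

## D Proof of Corollary 1

**Part (A).** Sufficiency follows from $\eta_n^*=o(\varepsilon_n^2)$. For necessity, choose a subsequence $(n_k)$ with $s_k:=\varepsilon_{n_k}^2\le1/4$ and $\eta_{n_k}\le4^{-k}s_k$. Define
$$J(u)=\sum_{k\ge1}2^{-k}s_k^{-1/2}\min(u,1-u,s_k).$$
This function is concave, symmetric, positive on $(0,1)$, and tends to zero at the endpoints. Also $\|J'\|_2\le\sqrt2$.

The quantile function $x_u=\int_{1/2}^udv/J(v)$ defines a symmetric density with $g_0(x_u)=J(u)$ and $\psi_0'(x_u)=J'(u)$; compare Bobkov (1996, Proposition A.1). This density is log-concave and has finite Fisher information. By (6),
$$\eta_{n_k}^*\ge J(s_k)^2\ge4^{-k}s_k\ge\eta_{n_k}$$
for large $k$, so Theorem 1(B) applies.

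**Part (B).** Under Assumption A, the support is $\mathbb R$. Otherwise $\psi_0$ would be bounded on it, and $g_0$ would have a jump.

Let $\lambda$ be the Lipschitz constant. Evaluating $\psi_0$ at $x+\psi_0'(x)/\lambda$ shows that
$$\psi_0'(x)^2\le2\lambda\{\psi_0(0)-\psi_0(x)\}.$$
By (4), this gives $J'(u)^2\le2\lambda\log(1/(2u))$ for $u\le1/2$. Hence $J(u)=O(u\sqrt{\log(1/u)})$, an order attained by the normal density. In particular, $\ell_n\asymp\log n$.

Both $\eta_n^*/\ell_n$ and $\Gamma_n$ increase in $j_n$, and they change by a bounded factor when $j_n$ does. Thus $\eta_n^*$ and $\Gamma_n$ are bounded by constant multiples of their values at the normal density, which itself satisfies Assumption A.

**Part (C).** Take $\varepsilon_n^2=\max\{1/n,\sqrt{\eta_n}/(2g_0(0))\}$. By (4) and (6), $\eta_n^*\ge j_n^2\ge\eta_n$ for large $n$, and Theorem 1(B) applies. $\square$

## E Proof of Theorem 4

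Fact 2 gives $E\Omega_n(v,v)^2\le Cv$ for $1/n\le v\le1$. Summing over dyadic $v$ in this range shows that the maximum of $\Omega_n(v,v)^2/v$ over them is $O_p(\log n)$. When $G_0(x)\in[v/2,v]$,
$$\big|\sqrt{\mathbb F_n(x)}-\sqrt{G_0(x)}\big|\le\Omega_n(v,v)/\sqrt{nv/2}.$$
Monotonicity handles the points with $G_0(x)<1/n$. Hence $\|\sqrt{\mathbb F_n}-\sqrt{G_0}\|_\infty=O_p(\sqrt{n^{-1}\log n})$. By (3) and the symmetry of $\tilde g_n$ and $g_0$,
$$|\widehat d_n-d(\tilde G_n,G_0)|=O_p(\sqrt{n^{-1}\log n}).$$
This proves the last assertion. It also gives $d(\tilde G_n,G_0)^2/\widehat\eta_n=O_p(1)$, and $P(\widehat\eta_n\le v_n)\to1$ for some deterministic $v_n\to0$.

Fix $\delta>0$, and choose $\widehat s\in\mathcal D\cap[M\widehat\eta_n,2M\widehat\eta_n]$. For a large constant $M$ and large $n$, the following hold with probability at least $1-\delta$. We have $1/n\le\widehat s\le2Mv_n$. For both $t=0$ and $t=\bar\theta_n$, we have $\tilde g_n(\cdot-t)\in\mathcal L(\widehat s)$ and $t\in\mathcal C_{\widehat s}$.

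Use (9) with $s=\widehat s$. Lemma 3 controls the third term. The left part of the second term belongs to $\mathcal K(\widehat s,\widehat s/(2M))$. For every $s\in\mathcal D$ with $s\ge1/n$, Fact 2(B) gives
$$\Delta_n(s,s/(2M))\le C_MJ(s)/\sqrt s\le C_Mr(s),$$
where $C_M$ depends only on $M$.

Now sum the squares of the bounds in Lemmas 1 and 2 over all possible values of $\widehat s$. On our event, the squared seminorms of the first two terms of (9) are bounded by a random variable with expectation at most
$$C_M'\sum_{s\in\mathcal D,\ s\le2Mv_n}r(s)^2.$$
This tends to zero by (5). Since $\delta$ is arbitrary, Lemma 4 gives (8). $\square$

## F Technical facts

**Fact 1.** *If $f$ is log-concave, then $f'/f\le f/F$ in the interior of its support, and $\log F$ is concave.*

*Proof.* If the score at $x$ is $y>0$, then $f(z)\le f(x)e^{y(z-x)}$. Integrating over $z\le x$ gives $F(x)\le f(x)/y$. The resulting inequality says that $\log(f/F)$ has a nonpositive derivative. $\square$

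The next fact is a moment version of the classical oscillation bounds cited in the introduction.

**Fact 2.** *Let $0<a\le v\le1$ and $L=\log(ev/a)$.*

*(A) $E\Omega_n(a,v)^2\le C\omega_n(a,v)^2$.*

*(B) $\sqrt{aL}\le\omega_n(a,v)\le\sqrt{aL}+L/\sqrt n$. If $nv\ge1$, then also $\omega_n(a,v)\ge1/(2\sqrt n)$.*

*(C) $\omega_n(ba,v)\le\sqrt b\,\omega_n(a,v)$ for $1\le b\le v/a$.*

*Proof.* Divide $(-\infty,x_v]$ into $\lceil v/a\rceil\le e^L$ cells of probability $a$, the last possibly smaller. Let $Y_i$ be the supremum of $\sqrt n|\mathbb G_n1_V|$ over initial segments $V$ of the $i$th cell. Then $\sqrt n\,\Omega_n(a,v)\le4\max_iY_i$.

Let $N_i$ count the observations in the $i$th cell. Symmetrization and Lévy's maximal inequality give, for $\lambda>0$,
$$Ee^{\lambda Y_i}\le4E(\cosh2\lambda)^{N_i}\le4\exp\{na(\cosh2\lambda-1)\}.$$
Choose $e^{2\lambda}=1+\sqrt{L/(na)}$. The last exponent is then at most $L/2$, so $E\exp(\lambda\max_iY_i)\le4e^{3L/2}$. As $L\ge1$, this implies $E(\lambda\max_iY_i)^2\le CL^2$, which is (A).

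The first claim in (B) follows from $z/(1+z)\le\log(1+z)\le z$. If $nv\ge1$, then $\sqrt{L/(na)}\le e^L$, so the logarithm in the denominator of (7) is at most $2L$.

For (C), note that (7) increases in $L$, and that $\log(1+z/\sqrt b)\ge b^{-1/2}\log(1+z)$. $\square$

**Fact 3.** *If $k$ vanishes outside $(-\infty,x_v]$ and has total variation $\Lambda$, then for $0<a\le v$,*
$$|\mathbb G_nk|\le2\Omega_n(a,v)\,(\Lambda+P_0|k|/a).$$

*Proof.* Divide $(-\infty,x_v]$ into cells of equal probability between $a/2$ and $a$. Let $\bar k_i$ be the conditional mean of $k$ on the $i$th cell, and $\Lambda_i$ its variation there. The piecewise constant part contributes at most
$$\Omega_n(a,v)\sum_i|\bar k_i|\le2\Omega_n(a,v)P_0|k|/a.$$
On the $i$th cell, $k-\bar k_i$ has supremum norm and variation at most $\Lambda_i$. It is therefore a signed mixture of indicators of subintervals, with total weight at most $2\Lambda_i$. Summing over $i$ completes the proof. $\square$

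**Fact 4.**

*(A) Consider disjoint sets of total probability $\pi$. The vector of their sample counts is within total variation distance $\pi$ of a vector of independent Poisson variables with the same means.*

*(B) If $N$ is Poisson with mean $\mu>0$, then $P(N\le\lceil\mu\rceil)\ge1/2$. For every integer $y\ge\mu$,*
$$P(N\ge y)\ge\tfrac14\exp\{-2(y-\mu)\log(y/\mu)\}.$$

*Proof.* The total variation distance between the binomial $(n,\pi)$ and Poisson $(n\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984). Given their totals, the two vectors in (A) have the same multinomial law.

For (B), a Poisson law with integer mean has that integer as a median (Choi, 1994). The first claim follows by stochastic ordering. The Kullback–Leibler divergence of Poisson $(y)$ from Poisson $(\mu)$ is
$$y\log(y/\mu)-(y-\mu)\le(y-\mu)\log(y/\mu).$$
The event $\{N\ge y\}$ has probability at least $1/2$ under Poisson $(y)$. Applying the data processing inequality to it shows that the divergence is at least $\frac12\log(1/P(N\ge y))-\log2$. This gives the second claim. $\square$
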